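\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Necessary and sufficient conditions in the functional limit laws for the intensity measure of point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the Glivenko--Cantelli and Donsker properties pass from independent points to independent point processes. Let $L$ be the number of points of the process and $Z$ one of them, chosen uniformly. The uniform law of large numbers transfers under first moments alone. Every Donsker class of the normalized intensity with a square integrable envelope satisfies the uniform central limit theorem provided that $\sum_k \operatorname{ess\,sup}\bP(L\ge k\mid Z)^{1/2}<\infty$. For non-atomic intensities this condition on the law of $(L,Z)$ is necessary. It is also the exact range of validity of the random entropy theorem of Francisci and Vidyashankar, which does not hold in the stated generality. Beyond this range we find the optimal entropy condition for each law of $L$, and we characterize the bounded classes that are Donsker under a prescribed Lorentz moment of $L$. For planar convex sets the critical number of moments is three.
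\end{abstract}

\section{Introduction}\label{sec:intro}

Replicated spatial patterns, clustered samples and the families of a branching random walk all produce data whose independent units are finite random sets of points. The points within a unit may depend on one another and on their number. Statistics such as depth functions and quantiles require an estimate of the intensity measure that is accurate uniformly over a class of functions. This paper asks when the limit theory for independent points remains valid for such data.

Let $Y_i=\sum_{j=1}^{L_i}\delta_{X_{i,j}}$, $i\ge1$, be independent copies of a point process $Y$ with $L\ge1$ points in a Polish space $E$. Write $\nu(f)=\int f\,d\nu$ and
\begin{equation*}
\mu=\bE[Y],\qquad \bar\mu=\frac{\mu}{\mu(E)},\qquad \mu_n=\frac1n\sum_{i=1}^nY_i,\qquad W_n=\sqrt n(\mu_n-\mu).
\end{equation*}
For a class of functions $\cF$, put $e_{n,p}(f,g)=\mu_n(\abs{f-g}^p)^{1/p}$. Let $N(\cF,e,\epsilon)$ be the least number of closed $e$-balls of radius $\epsilon$, centered in $\cF$, that cover $\cF$.

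\citet{FV} consider uniformly bounded classes and assume $\bE[L^2]<\infty$. Their Theorem 1 is a uniform law of large numbers (ULLN) under random entropy conditions. Their Theorem 2 states that $W_n$ satisfies the central limit theorem (CLT) in $\ell_\infty(\cF)$ if
\begin{equation}\label{E}
\lim_{\delta\to0^+}\limsup_{n\to\infty}\bE\Bigl[\min\Bigl(1,\int_0^\delta\sqrt{\log N(\cF,e_{n,2},\epsilon)}\,d\epsilon\Bigr)\Bigr]=0.
\end{equation}

Our first result removes the second moment and the uniform bound from the ULLN and supplies a converse. Our main result concerns the CLT. Let $Z$ be a uniformly chosen point of $Y$ and set
\begin{equation}\label{Lambda}
G_k=\operatorname*{ess\,sup}\bP(L\ge k\mid Z),\qquad \Lambda=\sum_{k=1}^\infty\sqrt{G_k}.
\end{equation}
When $\Lambda<\infty$, we replace \eqref{E} by the weaker hypothesis that $\cF$ is a Donsker class for independent observations from $\bar\mu$. This hypothesis cannot be weakened further. When $\Lambda=\infty$ and $\mu$ is non-atomic, we show that neither hypothesis is sufficient, even if both hold.

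In particular, Theorem 2 of \citet{FV} needs an additional assumption. The gap is in their Lemma 4, according to which the symmetrized process is subgaussian for $e_{n,2}$. For $n=1$ and $f-g=1$ its increment has conditional variance $L_1^2$, whereas $e_{1,2}^2(f,g)=L_1$. We give two optimal substitutes that allow arbitrary dependence between $L$ and $Z$. One is a weighted form of \eqref{E}. The other is a necessary and sufficient condition on an individual class.

Earlier uniform CLTs for sums with a random number of dependent terms include those of \citet{Levental} and \citet{DDG18,DDG21}, which use entropy bounds that are uniform over measures. The criteria of \citet{GZ} can be applied to the maps $y\mapsto y(f)$, but they then involve the whole law of $Y$.

The closest results concern multipliers, which correspond to $Y=L\delta_Z$. If $L$ and $Z$ are independent, $\Lambda$ is the Lorentz $L_{2,1}$ norm of $L$, and \citet{LT86} proved that its finiteness is the exact condition in the multiplier CLT. For dependent multipliers, \citet{Alexander} showed that no moment condition serves all Donsker classes. \citet{HW} give a quantitative negative result, and \citet{Mendelson} gives chaining bounds suited to subgaussian classes. We are not aware of an earlier exact condition under dependence. Our proofs use the layer decomposition behind the classical multiplier inequality, and the selection of one point per cluster, a device known in statistics as within-cluster resampling \citep{HSW}. Our counterexamples build on the ideas of \citet{DD} and \citet{LT86}.

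Section \ref{sec:main} states the theorems and Section \ref{sec:appl} applies them. Section \ref{sec:prelim} develops comparison inequalities and entropy bounds. The proofs occupy Sections \ref{sec:proofs} and \ref{sec:other}, and Section \ref{sec:concl} discusses the scope of the results.

\section{Main results}\label{sec:main}

We list the points of each $Y_i$ in uniformly random order and put $Z_i=X_{i,1}$. Let $\pi$ be the law of $Z$ and $\pi_n=n^{-1}\sum_{i\le n}\delta_{Z_i}$. Then
\begin{equation}\label{density}
\mu(dx)=\bE[L\mid Z=x]\,\pi(dx),\qquad \pi\le\mu,\qquad \pi_n\le\mu_n .
\end{equation}
The process $L\delta_Z$ has the same intensity and the same law of $(L,Z)$ as $Y$. Two assumptions are in force everywhere.
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item $\bE[L]<\infty$. \label{H1}
\item $\cF$ is a non-empty class of Borel functions, each a pointwise limit of a sequence from a fixed countable subclass. The envelope $F=\sup_{f\in\cF}\abs f$ is finite and $\mu(F)<\infty$. \label{H2}
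\end{enumerate}
The measurability in \ref{H2} is the usual sufficient condition for Definition 1 of \citet{FV}. Write $\norm{\nu}_{\cG}=\sup_{g\in\cG}\abs{\nu(g)}$ and $\norm\nu=\norm\nu_{\cF}$. By dominated convergence, passing to the countable subclass preserves $\norm\nu$ when $\abs\nu(F)<\infty$, and changes the radii in covering numbers by a factor of at most two. We therefore treat $\cF$ as countable.

Let $V$ be a finite random measure with independent copies $V_i$. We call $\cF$ \emph{Glivenko--Cantelli for $V$} if $\norm{n^{-1}\sum_{i\le n}V_i-\bE[V]}\to0$ a.s. We call it \emph{Donsker for $V$} if $n^{-1/2}\sum_{i\le n}(V_i-\bE[V])$ converges in distribution in $\ell_\infty(\cF)$ to a tight Gaussian process. For a single point with law $P$ these are the classical $P$-Glivenko--Cantelli and $P$-Donsker properties. The \emph{thinning} $Y^q$ keeps each point of $Y$ independently with probability $q$, so that $Y^1=Y$.

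\begin{theorem}\label{thm:LLN}
Assume \ref{H1}--\ref{H2} and let $0<q<1$. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $n^{-1}\log N(\cF,e_{n,1},\epsilon)\to0$ in probability for every $\epsilon>0$.
\item $\cF$ is $\bar\mu$-Glivenko--Cantelli.
\item $\cF$ is Glivenko--Cantelli for every point process with intensity $\mu$, and in particular for $Y$.
\item $\cF$ is Glivenko--Cantelli for $Y^q$.
\end{enumerate}
\end{theorem}

Both conditions in Theorem 1 of \citet{FV} imply (i). Indeed, $e_{n,1}\le\mu_n(E)^{1-1/p}e_{n,p}$, and an entropy integral over $(0,\delta)$ is at least $\delta$ times its integrand at $\delta$. The restriction $q<1$ is needed. For $Y=\delta_U+\delta_{-U}$ with $U$ uniform on $[-1,1]$, the continuous odd functions bounded by one satisfy $Y(f)=0$ but violate (ii).

The next two theorems are the central result of the paper.

\begin{theorem}\label{thm:CLT}
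Assume \ref{H1}--\ref{H2}, $\mu(F^2)<\infty$ and $\Lambda<\infty$. Let $0<q<1$. The following are equivalent, and each is implied by \eqref{E}.
\begin{enumerate}[label=(\roman*),nosep]
\item $\cF$ is $\bar\mu$-Donsker.
\item $\cF$ is Donsker for every point process with the given law of $(L,Z)$, and in particular for $Y$.
\item $\cF$ is Donsker for $Y^q$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:converse}
Suppose that $\bE[L^2]<\infty$, that $\mu$ is non-atomic and that $\Lambda=\infty$. Let $Y=L\delta_Z$. There is a countable class of $[0,1]$-valued functions that is $\bar\mu$-Donsker and satisfies \eqref{E}, but is not Donsker for $Y$.
\end{theorem}

Fix a law of $(L,Z)$ with $\bE[L^2]<\infty$ and non-atomic $\pi$. By these theorems, \eqref{E} implies the CLT for all bounded classes and all processes with that law if and only if $\Lambda<\infty$. Whenever it does, it can be replaced by the $\bar\mu$-Donsker property.

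We have $\Lambda<\infty$ if $L$ is bounded or, more generally, if $\bE[L^{2+\eta}\mid Z]$ is bounded for some $\eta>0$. If $L$ is unbounded and $Z=L+U$, with $U$ independent and uniform on $(0,1)$, then $G_k=1$ for all $k$. So \eqref{E} is insufficient even when $L-1$ is Poisson.

There is also an elementary discrete counterexample. Take $\bP(Z=j)=c\,4^{-j}j^{-2}$ for $j\ge1$, $Y=2^Z\delta_Z$, and the indicators of finite subsets of $\mathbb N$. Then $\bE[L^2]<\infty$, and \eqref{E} holds by Lemmas \ref{lem:sums} and \ref{lem:sparse}(i) below. The CLT fails by Lemma \ref{lem:cells}, since $\sum_j\bE[Y(\{j\})^2]^{1/2}=\infty$.

We now drop all restrictions on the dependence between $L$ and $Z$. For $\bE[L^2]<\infty$ define
\begin{equation*}
\phi(\epsilon)=\inf_{t\ge0}\bigl(t\epsilon^2+\bE[L(L-t)_+]\bigr)^{1/2},\qquad\epsilon\ge0.
\end{equation*}
This function is continuous and non-decreasing. It satisfies $\phi(0)=0$, $\phi(\epsilon)\ge\min(\epsilon,1)$ and $\phi(c\epsilon)\le c\phi(\epsilon)$ for $c\ge1$. If $L\le K$, then $\phi(\epsilon)\le\sqrt K\epsilon$.

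\begin{theorem}\label{thm:entropy}
Fix a law of $L$ with $\bE[L^2]<\infty$, and consider uniformly bounded classes.

(i) $\cF$ is Donsker for $Y$ if
\begin{equation}\label{Ephi}
\lim_{\delta\to0^+}\limsup_{n\to\infty}\bE\Bigl[\min\Bigl(1,\int_0^\delta\sqrt{\log N(\cF,e_{n,2},\epsilon)}\,d\phi(\epsilon)\Bigr)\Bigr]=0.
\end{equation}

(ii) Let $H:(0,\infty)\to[0,\infty)$ be non-increasing. The bound
\begin{equation}\label{profile}
\bP\bigl(\log N(\cF,e_{n,2},\sqrt A\,\epsilon)\le H(\epsilon)\text{ for all }\epsilon>0\bigr)\ge1-\frac1A\qquad(n\ge1,\ A>1)
\end{equation}
implies the Donsker property, for all classes and all point processes with the given law of $L$, if and only if $\int_0^1\sqrt H\,d\phi<\infty$. If the integral diverges, there is a counterexample consisting of subsets of $E=(0,1]$.
\end{theorem}

No regularity is required of $H$ or of the tail of $L$. Theorem \ref{thm:entropy} is optimal for a given amount of entropy, and our last theorem is optimal for each class separately. For a finite measure $\nu$, let $\{x_l\}$ be a Poisson process with intensity $\nu$ and let $\{\xi_l\}$ be independent Rademacher variables. Put
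\begin{equation*}
R(\nu,\cG)=\bE\Bigl\|\sum_l\xi_l\delta_{x_l}\Bigr\|_{\cG},\qquad
\rho(\nu)=\sup_{t>0}\frac{R(t\nu,\cF)}{\sqrt t},
\end{equation*}
and
\begin{equation*}
\omega(t)=\sup\{\rho(\nu):\nu\le\mu,\ \nu(E)\le t\}.
\end{equation*}
The modulus $\omega$ involves only independent points. It measures how much of the classical empirical process can be carried by a part of $\mu$ of mass $t$.

\begin{theorem}\label{thm:moment}
Let $1<\mu(E)<\infty$, let $\cF$ be uniformly bounded, and let $p\ge2$ and $\kappa=1/(2p-2)$. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $\cF$ is Donsker for every point process with intensity $\mu$ such that
\begin{equation}\label{Mp}
\sum_{j=0}^\infty\bigl(2^{jp}\,\bP(L\ge2^j)\bigr)^{\kappa}<\infty.
\end{equation}
\item $\cF$ is $\bar\mu$-Donsker and $\omega(t)=O(t^\kappa)$ as $t\to0$.
\end{enumerate}
\end{theorem}

The Lorentz condition \eqref{Mp} implies $\bE[L^p]<\infty$, and it follows from $\bE[L^{p+\eta}]<\infty$ for any $\eta>0$. Theorem \ref{thm:moment} therefore identifies the critical number of moments for every bounded class.

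\section{Applications}\label{sec:appl}

\subsection{Polynomial entropy and convex sets}

Suppose that $\bP(L>t)\asymp t^{-p}$ with $p>2$. Then $\bE[L(L-t)_+]\asymp t^{2-p}$ for large $t$, so $\phi(\epsilon)\asymp\epsilon^{(p-2)/(p-1)}$ for small $\epsilon$. By Theorem \ref{thm:entropy}, the entropy bound $H(\epsilon)=\epsilon^{-\alpha}$ with $0<\alpha<2$ guarantees the CLT exactly when
\begin{equation*}
p>\frac{4-\alpha}{2-\alpha}.
\end{equation*}
The threshold for $\alpha=1$ is attained by a standard class under the uniform intensity.

\begin{proposition}\label{prop:convex}
Let $\mu$ be $c>1$ times Lebesgue measure on $E=[0,1]^2$, and let $\cF$ consist of the indicators of compact convex sets. Then $\omega(t)\asymp t^{1/4}$ as $t\to0$. If $p>3$, $\cF$ is Donsker for every point process with intensity $\mu$ and $\bE[L^p]<\infty$. If $2\le p<3$, it fails to be Donsker for some such process.
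\end{proposition}

\subsection{Depth functions and tree-indexed random variables}

Let $D(x,\nu)$ be the infimum of the $\nu$-masses of the closed half-spaces of $\mathbb R^d$ containing $x$. Half-spaces are Glivenko--Cantelli for every probability measure. Theorem \ref{thm:LLN} thus gives $\sup_x\abs{D(x,\mu_n)-D(x,\mu)}\to0$ a.s.\ under $\bE[L]<\infty$ alone.

Consider next the Galton--Watson tree of \citet[Section 3.2]{FV}, whose families in breadth-first order are independent copies of $Y$. The Harris-type estimator is $\mu_n$ along a random sequence tending to infinity. It is therefore uniformly consistent over every class covered by Theorem \ref{thm:LLN}. Given that a generation has size $k$, the normalized error of the Lotka--Nagaev estimator is distributed as $W_k$. If $\bE[L]>1$, the generation sizes tend to infinity, so this estimator inherits each of our CLTs.

For example, suppose that the displacements of siblings come from an identically distributed sequence independent of $L$, with arbitrary dependence within the sequence. Then $\Lambda=\sum_k\bP(L\ge k)^{1/2}$. Hence $\bE[L^{2+\eta}]<\infty$ suffices for every $\bar\mu$-Donsker class with $\mu(F^2)<\infty$.

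\section{Preliminary results}\label{sec:prelim}

Let $\xi_1,\xi_2,\dots$ be Rademacher variables independent of everything else, and put
\begin{equation*}
r_n(V,\cG)=\frac1{\sqrt n}\,\bE\Bigl\|\sum_{i=1}^n\xi_iV_i\Bigr\|_{\cG},\qquad r_n(V)=r_n(V,\cF).
\end{equation*}
We use five classical facts. In (F2)--(F4) they are applied to the functions $v\mapsto v(f)$ of the independent observations $V_i$.
\begin{enumerate}[label=(F\arabic*)]
\item If $a$ is a random variable, possibly dependent on $V$, with $\abs a\le1$, then $r_n(aV,\cG)\le r_n(V,\cG)$ \citep[Theorem 4.4]{LT91}.
\item Let $\bE[V(F)]<\infty$. Then $\cF$ is Glivenko--Cantelli for $V$ if and only if $r_n(V)=o(\sqrt n)$. For $V=\delta_Z$ this holds if and only if $n^{-1}\log N(\cF,L^1(\pi_n),\epsilon)\to0$ in probability for all $\epsilon>0$ (\citealp{GZ}; \citealp[Section 3.7]{GN}).
\item Let $\bE[V(F)^2]<\infty$. Then $\cF$ is Donsker for $V$ if and only if there is a totally bounded pseudo-metric $d$ on $\cF$ with $\lim_{\delta\to0}\limsup_nr_n(V,\cF_\delta)=0$, where $\cF_\delta=\{f-g:d(f,g)<\delta\}$. In that case $\sup_nr_n(V)<\infty$ \citep[Theorem 1.5.7 and Section 2.3]{VW}.
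\item Let $\bE[V(F)^2]<\infty$. If \eqref{E} holds with $e_{n,2}$ replaced by $d_n$, where $d_n^2(f,g)=n^{-1}\sum_{i\le n}(V_i(f-g))^2$, then $\cF$ is Donsker for $V$ \citep[Theorem 3.7.36]{GN}.
\item Let $A>1$ and let $U_1,\dots,U_n$ be independent and uniform on $(0,1]$. With probability at least $1-1/A$, their empirical distribution function is at most $Ax$ for all $x\ge0$ \citep{Daniels}. On that event $n^{-1}\sum_{i\le n}\psi(U_i)\le A\int_0^1\psi$ for every non-increasing $\psi\ge0$.
\end{enumerate}

The first lemma compares a point process with one of its points.

\begin{lemma}\label{lem:compare}
For $0<q\le1$ and every countable class $\cG$,
\begin{equation*}
q(1-q)\,r_n(\delta_Z,\cG)\le r_n(Y^q,\cG)\le r_n(L\delta_Z,\cG).
\end{equation*}
Also, $r_n(\delta_Z,\cG)\le r_n(L\delta_Z,\cG)$.
\end{lemma}

\begin{proof}
Write $Y_i^q=\sum_j\eta_{i,j}\delta_{X_{i,j}}$ with independent Bernoulli$(q)$ variables $\eta_{i,j}$. Given all other variables, let the $J_i$ be independent and uniform on $\{1,\dots,L_i\}$. Averaging $L_i\eta_{i,J_i}\delta_{X_{i,J_i}}$ over $J_i$ gives $Y_i^q$, and $(L_i,X_{i,J_i})$ is distributed as $(L,Z)$. Jensen's inequality and (F1) give the upper bound.

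Let $\eta'$ be an independent copy of the array $\eta$. Given the points, the array $\xi_i(\eta_{i,j}-\eta'_{i,j})$ has the law of $\xi_{i,j}\abs{\eta_{i,j}-\eta'_{i,j}}$, where the $\xi_{i,j}$ are independent signs. Hence
\begin{equation*}
2\sqrt n\,r_n(Y^q,\cG)\ge\bE\Bigl\|\sum_{i\le n}\sum_{j\le L_i}\xi_{i,j}\abs{\eta_{i,j}-\eta'_{i,j}}\delta_{X_{i,j}}\Bigr\|_{\cG}
\ge2q(1-q)\,\bE\Bigl\|\sum_{i\le n}\xi_{i,1}\delta_{Z_i}\Bigr\|_{\cG}.
\end{equation*}
The second step is Jensen's inequality, integrating out $\eta$, $\eta'$ and the signs with $j\ge2$. The last assertion is (F1) with $a=1/L$.
\end{proof}

\begin{lemma}\label{lem:poisson}
(i) $R(\nu,\cG)$ is non-decreasing and subadditive in $\nu$, and $R(\nu,\cF)\le\nu(F)$. The functional $\rho$ is non-decreasing and $\rho(c\nu)=\sqrt c\,\rho(\nu)$ for $c>0$.

(ii) If $V$ has at most one point and has intensity $\nu$, then
\begin{equation*}
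\tfrac12r_n(V,\cG)\le\frac{R(n\nu,\cG)}{\sqrt n}\le2r_n(V,\cG),\qquad
\tfrac12\sup_nr_n(V)\le\rho(\nu)\le3\sup_nr_n(V).
\end{equation*}

(iii) Let $P\le cP'$ be probability measures. If $P'(F)<\infty$, the Glivenko--Cantelli property passes from $P'$ to $P$. If $P'(F^2)<\infty$, so does the Donsker property.
\end{lemma}

\begin{proof}
A Poisson process with intensity $\nu+\nu'$ is a superposition of independent ones with intensities $\nu$ and $\nu'$. Jensen's inequality and the triangle inequality give the claims on $R$ in (i), and those on $\rho$ follow.

For (ii), let $u(m)=\sqrt m\,r_m(V,\cG)$ and $u(0)=0$. This sequence is non-decreasing and subadditive. Moreover $R(t\nu,\cG)=\bE[u(N_t)]$, where $N_t$ is Poisson with mean $t$. The first pair of inequalities follows from $\bP(N_n\ge n)\ge1/2$ and $u(N_n)\le(1+N_n/n)u(n)$. For the upper bound on $\rho$, round $t\ge1$ up to $\lceil t\rceil\le2t$, and use $\bE[u(N_t)]\le tu(1)$ for $t<1$.

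Finally, $R(nP,\cG)\le\lceil c\rceil R(nP',\cG)$ by (i). Together with (ii), (F2) and (F3), this proves (iii).
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $\bE[Y(F)^2]<\infty$, that $\cF$ is $\pi$-Donsker, and that
\begin{equation*}
\inf_{K\ge1}\sup_nr_n\bigl((L-K)_+\delta_Z\bigr)=0.
\end{equation*}
Then $\cF$ is Donsker for $Y^q$ for every $0<q\le1$.
\end{lemma}

\begin{proof}
Take the pseudo-metric given by (F3) for $\delta_Z$. Since $L=\min(L,K)+(L-K)_+$, Lemma \ref{lem:compare} and (F1) give
\begin{equation*}
r_n(Y^q,\cF_\delta)\le Kr_n(\delta_Z,\cF_\delta)+2r_n\bigl((L-K)_+\delta_Z\bigr).
\end{equation*}
Let $n\to\infty$, then $\delta\to0$, take the infimum over $K$, and apply (F3).
\end{proof}

The remaining lemmas serve the counterexamples. The first is the necessity argument of \citet{DD}, written for random measures.

\begin{lemma}\label{lem:cells}
Let $C_0,\dots,C_m$ be disjoint Borel sets, with $C_0$ possibly empty. Suppose that $\cF$ contains the indicator of $C_0\cup\bigcup_{l\in S}C_l$ for every $S\subset\{1,\dots,m\}$. If $\bE[V(E)^2]<\infty$, then
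\begin{equation*}
\sup_nr_n(V)\ge\frac13\sum_{l=1}^m\bE[V(C_l)^2]^{1/2}.
\end{equation*}
\end{lemma}

\begin{proof}
For a signed measure $\sigma$, comparing $S=\{l\ge1:\sigma(C_l)>0\}$ with its complement gives $\sum_{l\ge1}\abs{\sigma(C_l)}\le2\norm\sigma$. Apply this to $\sigma=n^{-1/2}\sum_{i\le n}\xi_iV_i$. The claim follows from the scalar CLT and Fatou's lemma, because the absolute value of a standard normal variable has mean larger than $2/3$.
\end{proof}

Write $I_n(\cG)=\bE\int_0^\infty\sqrt{\log N(\cG,e_{n,2},\epsilon)}\,d\epsilon$, and note that $I_n(a\cG)=aI_n(\cG)$ for $a>0$.

\begin{lemma}\label{lem:sums}
Let $\cG_1,\cG_2,\dots$ be finitely or countably many finite classes containing $0$. Let $\cG$ consist of the finite sums $\sum_jg_j$ with $g_j\in\cG_j$. Let $b_j>0$ satisfy $S=\sum_j\sqrt{b_j}<\infty$.

(i) If $I_n(\cG_j)\le b_j$ for all $j$ and a given $n$, then $I_n(\cG)\le2S^2$.

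(ii) If $I_n(\cG_j)\le b_j$ for all $j$ and all $n$, then $\cG$ satisfies \eqref{E}.
\end{lemma}

\begin{proof}
Put $\theta_j=\sqrt{b_j}/S$. Partition $\cG_j$ into at most $N(\cG_j,e_{n,2},\theta_j\epsilon/2)$ parts of diameter at most $\theta_j\epsilon$. Two sums whose terms lie in the same part for each $j$ are within distance $\epsilon$. Thus
\begin{equation*}
\log N(\cG,e_{n,2},\epsilon)\le\sum_j\log N(\cG_j,e_{n,2},\theta_j\epsilon/2).
\end{equation*}
Subadditivity of the square root gives
\begin{equation*}
\bE\int_0^\delta\sqrt{\log N(\cG,e_{n,2},\epsilon)}\,d\epsilon\le\sum_j\min\Bigl(\delta\sqrt{\log\abs{\cG_j}},\,2S\sqrt{b_j}\Bigr).
\end{equation*}
For (i), let $\delta\to\infty$. For (ii), let $\delta\to0$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $Y=L\delta_Z$. Let $B$ be the union of $m$ disjoint Borel sets, called cells. Let $\cA$ consist of the indicators of unions of at most $k$ cells, where $1\le k\le m$.

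(i) $I_n(\cA)\le\sqrt{m\,\mu(B)}$.

(ii) If $\bE[L^2\mid Z]\le D$ and every cell has $\pi$-measure $b/m>0$, then, for an absolute constant $C$,
\begin{equation*}
I_n(\cA)\le CD^{1/4}\sqrt{kb}\,\Bigl\{\min\Bigl(\frac{nb}k,\frac k{nb}\Bigr)^{1/8}+\Bigl(\frac km\Bigr)^{1/8}\Bigr\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $T$ be the number of cells hit by $Z_1,\dots,Z_n$, and let $\Delta^2=\max_{f\in\cA}\mu_n(f)$. Modulo $e_{n,2}$-distance zero, $\cA$ has $\sum_{l\le k}\binom Tl$ elements. The logarithm of this number is at most
\begin{equation*}
h=\min\bigl(T,\;k+k\log(1+T/k)\bigr).
\end{equation*}
All elements lie within distance $\Delta$ of $0\in\cA$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
I_n(\cA)^2\le\bE[\Delta^2]\,\bE[h].
\end{equation}
Since $\bE[\Delta^2]\le\mu(B)$ and $T\le m$, part (i) follows.

In (ii) we have $\mu\le\sqrt D\,\pi$ and $\bE[T]\le u:=\min(nb,m)$. If $nb\le k$, then \eqref{CS} gives $I_n(\cA)^2\le\sqrt D\,b\cdot nb$, which suffices. Suppose that $nb>k$, so that $u\ge k$. With sums running over the cells $c$,
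\begin{equation*}
\bE[\Delta^4]\le k\sum_c\bE[\mu_n(c)^2]\le km\Bigl(\frac{Db}{nm}+\frac{Db^2}{m^2}\Bigr)\le2Db^2\,\frac ku .
\end{equation*}
By concavity, $\bE[h]\le k+k\log(1+u/k)\le C'k(u/k)^{1/4}$. Now \eqref{CS} yields $I_n(\cA)^2\le C'\sqrt{2D}\,kb\,(k/u)^{1/4}$, which proves (ii).
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:LLN}]
Let $(*)$ be the statement that $\cF$ is $\pi$-Glivenko--Cantelli. We show that each condition is equivalent to $(*)$.

Since $\pi\le\mu(E)\bar\mu$, (ii) implies $(*)$ by Lemma \ref{lem:poisson}(iii). Conversely, let $B_K=\{d\mu/d\pi>K\}$ for $K\in\mathbb N$. Then $\bar\mu\le K\pi+\bI_{B_K}\mu$, and so
\begin{equation*}
n^{-1}R(n\bar\mu,\cF)\le Kn^{-1}R(n\pi,\cF)+\mu(F\bI_{B_K}).
\end{equation*}
Let $n\to\infty$ and then $K\to\infty$. By Lemma \ref{lem:poisson}(ii) and (F2), $(*)$ implies (ii).

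For $0<q\le1$, Lemma \ref{lem:compare} and (F1) give
\begin{equation*}
n^{-1/2}r_n(Y^q)\le Kn^{-1/2}r_n(\delta_Z)+\bE[(L-K)_+F(Z)].
\end{equation*}
The last term tends to zero as $K\to\infty$, since $\bE[LF(Z)]=\mu(F)<\infty$. Thus $(*)$ implies (iv) and the ULLN for $Y$. Condition (ii) depends only on $\mu$, so the same argument applies to every process with that intensity and gives (iii). By Lemma \ref{lem:compare} and (F2), (iv) implies $(*)$, and so does (iii) applied to $L\delta_Z$.

Condition (i) implies $(*)$ by (F2), because $\pi_n\le\mu_n$. For the converse, let $\pi_{n,j}$ be the empirical measure of the points $X_{i,\min(j,L_i)}$, $i\le n$. For fixed $j$ these points are independent with law $\pi$, thanks to the random ordering. Moreover,
\begin{equation*}
e_{n,1}(f,g)\le\sum_{j=1}^K\pi_{n,j}(\abs{f-g})+\frac2n\sum_{i=1}^nY_i(F)\bI_{\{L_i>K\}}.
\end{equation*}
Fix $K$ so large that the last term is below $\epsilon/2$ with probability tending to one. On this event, intersecting partitions of diameter $\epsilon/(2K)$ for the $K$ pseudo-metrics gives
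\begin{equation*}
\log N(\cF,e_{n,1},\epsilon)\le\sum_{j=1}^K\log N\bigl(\cF,L^1(\pi_{n,j}),\epsilon/(4K)\bigr).
\end{equation*}
Under $(*)$ each summand is $o(n)$ in probability, by (F2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Since $G_k\le1$ is non-increasing,
\begin{equation*}
\bE[L\mid Z]\le\Lambda,\qquad \bE[L^2\mid Z]\le\sum_k(2k-1)G_k=\sum_{k,l}G_{\max(k,l)}\le\Lambda^2.
\end{equation*}
Hence $\pi\le\mu\le\Lambda\pi$ and $\bE[Y(F)^2]\le\bE[L^2F(Z)^2]\le\Lambda^2\mu(F^2)<\infty$. By Lemma \ref{lem:poisson}(iii), (i) holds if and only if $\cF$ is $\pi$-Donsker.

Assume this. Then $\rho(\pi)<\infty$ by (F3) and Lemma \ref{lem:poisson}(ii). The process $\bI_{\{L\ge k\}}\delta_Z$ has at most one point, and its intensity is at most $G_k\pi$. Since $(L-K)_+=\sum_{k>K}\bI_{\{L\ge k\}}$ for $K\in\mathbb N$, Lemma \ref{lem:poisson} gives
\begin{equation*}
\sup_nr_n\bigl((L-K)_+\delta_Z\bigr)\le2\rho(\pi)\sum_{k>K}\sqrt{G_k}.
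\end{equation*}
This tends to zero as $K\to\infty$. Only the law of $(L,Z)$ has been used, so Lemma \ref{lem:transfer} yields (ii) and (iii).

Conversely, by Lemma \ref{lem:compare} and (F3), the $\pi$-Donsker property follows from (iii), and also from (ii) applied to $L\delta_Z$. It follows from \eqref{E} by (F4) with $V=\delta_Z$, because $\pi_n\le\mu_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $v(x)=\bE[L^2\mid Z=x]$, which is finite $\pi$-a.e. Both $\mu$ and $\pi$ are non-atomic. By (F3), the CLT fails as soon as $\sup_nr_n(Y)=\infty$.

\smallskip
\emph{Case 1: $v$ is not essentially bounded.} There are disjoint sets $E_j\subset\{v\ge2^{12j}\}$, $j\ge1$, of positive measure. For a sufficiently large integer $m_j$, the set $E_j$ contains $m_j$ disjoint cells, each of $\mu$-measure $16^{-j}m_j^{-2}$. Let $\cG_j$ consist of the indicators of all unions of these cells, and let $\cF$ be the class of finite sums formed from the $\cG_j$.

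Lemma \ref{lem:sparse}(i) gives $I_n(\cG_j)\le4^{-j}$, so \eqref{E} holds by Lemma \ref{lem:sums}. The same bounds hold for a single point with law $\bar\mu\le\mu$. Hence $\cF$ is $\bar\mu$-Donsker by (F4). For a cell $c\subset E_j$, \eqref{density} gives
\begin{equation*}
\bE[Y(c)^2]=\int_cv\,d\pi\ge64^j\int_c\sqrt v\,d\pi\ge64^j\mu(c)=4^jm_j^{-2}.
\end{equation*}
By Lemma \ref{lem:cells}, $\sup_nr_n(Y)\ge2^j/3$ for every $j$.

\smallskip
\emph{Case 2: $v\le D$ a.e.} We construct blocks whose entropy bounds peak at different sample sizes, but whose large clusters all become visible at the same sample size.

Here $G_1=1$ and $G_k\le D/k^2$, so $K_j=\max\{k:G_k>4^{-j}\}$ is well defined for $j\ge1$. Summing the inequality $\sqrt{G_k}\le\sum_{j\ge1}2^{-j}\bI_{\{G_k>4^{-j}\}}$ over $k$ gives
\begin{equation}\label{diverge}
\sum_{j\ge1}2^{-j}K_j\ge\Lambda=\infty.
\end{equation}
Fix $s\in\mathbb N$. For a sufficiently large integer $M\ge16$ there are disjoint sets
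\begin{equation*}
B_j\subset\{x:\bP(L\ge K_j\mid Z=x)>4^{-j}\},\qquad\pi(B_j)=b:=1/M,\qquad1\le j\le s.
\end{equation*}
Put
\begin{equation*}
k_j=M4^{s-j},\qquad a_j=2^{j-s},\qquad n_s=M^24^s,\qquad m=2n_s^2 .
\end{equation*}
Divide each $B_j$ into $m$ cells of equal $\pi$-measure, and let $\cA_j$ consist of the indicators of unions of at most $k_j$ of them. The class $\cH_s=a_1\cA_1+\dots+a_s\cA_s$ is finite, contains $0$, and takes values in $[0,1]$.

Since $a_j\sqrt{k_jb}=1$, Lemma \ref{lem:sparse}(ii) gives
\begin{equation*}
I_n(a_j\cA_j)\le CD^{1/4}\Bigl\{\min\Bigl(\frac{nb}{k_j},\frac{k_j}{nb}\Bigr)^{1/8}+\Bigl(\frac{k_j}m\Bigr)^{1/8}\Bigr\}.
\end{equation*}
The $k_j$ form a geometric sequence of ratio $1/4$ and do not exceed $m$. The square roots of these bounds therefore have a sum that is bounded independently of $n$, $s$ and $M$. By Lemma \ref{lem:sums}(i),
\begin{equation}\label{upper}
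\sup_{n,s}I_n(\cH_s)\le C_D<\infty .
\end{equation}

Now take $n=n_s$. Let $N_j$ count the indices $i\le n$ with $Z_i\in B_j$, $L_i\ge K_j$ and $\xi_i=1$. It is binomial with mean at least $nb4^{-j}/2=k_j/2\ge8$. Chebyshev's inequality gives $\bP(N_j\ge k_j/4)\ge1/2$. Let $\Omega_0$ be the event that no cell contains two of the $Z_i$. Then $\bP(\Omega_0^c)\le n^2/(2m)=1/4$. On $\Omega_0$, select in each $B_j$ a total of $\min(N_j,k_j)$ cells occupied by points counted in $N_j$. This shows that
\begin{equation*}
\Bigl\|\sum_{i\le n}\xi_iY_i\Bigr\|_{\cH_s}\ge\bI_{\Omega_0}\sum_{j\le s}a_jK_j\min(N_j,k_j).
\end{equation*}
Each event $\Omega_0\cap\{N_j\ge k_j/4\}$ has probability at least $1/4$, and $a_jk_j/\sqrt{n_s}=2^{-j}$. Hence
\begin{equation}\label{lower}
r_{n_s}(Y,\cH_s)\ge\frac1{16}\sum_{j\le s}2^{-j}K_j .
\end{equation}

By \eqref{diverge} and \eqref{lower}, for each $l\ge1$ we can choose $s_l$ such that $\cG_l=4^{-l}\cH_{s_l}$ satisfies $\sup_nr_n(Y,\cG_l)\ge l$. Let $\cF$ be the class of finite sums formed from the $\cG_l$. It is countable, takes values in $[0,1]$ and contains every $\cG_l$. Thus $\sup_nr_n(Y)=\infty$. It satisfies \eqref{E} by \eqref{upper} and Lemma \ref{lem:sums}(ii). Since $\pi_n\le\mu_n$, it is $\pi$-Donsker by (F4). Since $\bar\mu\le\sqrt D\,\pi$, it is $\bar\mu$-Donsker by Lemma \ref{lem:poisson}(iii).
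\end{proof}

The weight $\phi$ plays the role of the quantile-weighted norm that \citet{DMR} introduced for mixing sequences. We shall use the following consequence of Fubini's theorem. If $H$ is non-increasing and $\epsilon_H(u)=\inf\{\epsilon>0:H(\epsilon)\le u^2\}$, then
\begin{equation}\label{layer}
\int_0^\delta\sqrt H\,d\phi=\int_0^\infty\phi\bigl(\min(\delta,\epsilon_H(u))\bigr)\,du.
\end{equation}
The same identity holds with $\phi$ replaced by the identity function.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $\ell:(0,1]\to\mathbb N$ be non-increasing and such that $\ell(U)$ is distributed as $L$ for uniform $U$.

(i) Let $F\le M$ and $A>1$. By (F5), with probability at least $1-1/A$,
\begin{equation*}
\frac1n\sum_{i\le n}L_i(L_i-t)_+\le A\,\bE[L(L-t)_+]\qquad\text{for all }t\ge0.
\end{equation*}
Let $d_n$ be as in (F4) with $V=Y$. The Cauchy--Schwarz inequality and $L_i\le t+(L_i-t)_+$ give
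\begin{equation*}
d_n^2(f,g)\le\frac1n\sum_{i\le n}L_iY_i\bigl((f-g)^2\bigr)\le t\,e_{n,2}^2(f,g)+\frac{4M^2}n\sum_{i\le n}L_i(L_i-t)_+ .
\end{equation*}
On the above event, therefore, $d_n\le A'\phi(e_{n,2})$ with $A'=\max(1,2M\sqrt A)$. An $\epsilon$-net for $e_{n,2}$ is then an $A'\phi(\epsilon)$-net for $d_n$, and \eqref{layer} yields
\begin{equation*}
\int_0^{\phi(\delta)}\sqrt{\log N(\cF,d_n,\tau)}\,d\tau\le A'\int_0^\delta\sqrt{\log N(\cF,e_{n,2},\epsilon)}\,d\phi(\epsilon).
\end{equation*}
Under \eqref{Ephi}, the limit in \eqref{E} for $d_n$ is thus at most $1/A$. Since $A$ is arbitrary, (F4) applies.

(ii) By \eqref{layer} and $\phi(\sqrt A\epsilon)\le\sqrt A\phi(\epsilon)$, the integral in \eqref{Ephi} is at most $\sqrt A\int_0^\delta\sqrt H\,d\phi$ on the event in \eqref{profile}. Sufficiency follows from (i).

Suppose that $\int_0^1\sqrt H\,d\phi=\infty$. For $j\ge0$ put $\epsilon_j=\min(1,\epsilon_H(2^{(j+1)/2}))$. This sequence is non-increasing and tends to zero. By \eqref{layer},
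\begin{equation}\label{series}
\sum_{j\ge0}2^{j/2}\phi(\epsilon_j)=\infty,
\end{equation}
and in particular every $\epsilon_j$ is positive. Let $Z$ be uniform on $(0,1]$ and $Y=\ell(Z)\delta_Z$. Define $x_j\in(0,1]$ by $\int_0^{x_j}\ell=\epsilon_j^2$. Let $B_j=(x_{j+1},x_j]$ and $\beta_j^2=\int_{B_j}\ell^2$. Divide each non-empty $B_j$ into $2^j$ cells on which $\ell^2$ has equal integrals. Let $\cF$ consist of the indicators of finite unions of cells.

Choosing $t=\ell(x_j)$ in the definition of $\phi$ gives $\phi(\epsilon_j)^2\le\int_0^{x_j}\ell^2$. Hence $\phi(\epsilon_j)\le\sum_{l\ge j}\beta_l$, and the series in \eqref{series} is at most $4\sum_l2^{l/2}\beta_l$. Consequently,
\begin{equation*}
\sum_{\text{cells }c}\bE[Y(c)^2]^{1/2}=\sum_l2^{l/2}\beta_l=\infty.
\end{equation*}
By Lemma \ref{lem:cells} and (F3), $\cF$ is not Donsker for $Y$.

It remains to check \eqref{profile}. On the event in (F5), $\mu_n((0,x_j])\le A\epsilon_j^2$ for all $j$. Given $\epsilon>0$, take the least $j$ with $\epsilon_j\le\epsilon$. The unions of the at most $2^j-1$ cells in $B_0,\dots,B_{j-1}$ form a $\sqrt A\epsilon$-net. If $j=0$, this net has one element. If $j\ge1$, then $\epsilon<\epsilon_{j-1}$, and so $H(\epsilon)>2^j$. In both cases $\log N(\cF,e_{n,2},\sqrt A\epsilon)\le H(\epsilon)$.
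\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Assume (ii), and let $Y$ have intensity $\mu$ and satisfy \eqref{Mp}. Then $\bE[L^2]<\infty$, and $\cF$ is $\pi$-Donsker by Lemma \ref{lem:poisson}(iii). Let $\nu_j=\bP(2^j\le L<2^{j+1},\,Z\in\cdot)$. The measure $2^j\nu_j$ is dominated by $\mu$ and has mass at most $2^j\bP(L\ge2^j)$. By (F1) and Lemma \ref{lem:poisson},
\begin{equation*}
\sup_nr_n\bigl((L-2^J)_+\delta_Z\bigr)\le\sum_{j\ge J}2^{j+2}\rho(\nu_j)\le4\sum_{j\ge J}2^{j/2}\,\omega\bigl(2^j\bP(L\ge2^j)\bigr).
\end{equation*}
Since $2^{j/2}=2^{j(p-1)\kappa}$, for large $J$ the right side is at most a constant times a tail of the series \eqref{Mp}. Lemma \ref{lem:transfer} gives (i).

Assume (i). First take $Z$ with law $\bar\mu$ and an independent bounded $L$ with mean $\mu(E)$. Lemma \ref{lem:compare} and (F3), applied to $L\delta_Z$, show that $\cF$ is $\bar\mu$-Donsker.

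Suppose that $t^{-\kappa}\omega(t)$ is unbounded as $t\to0$, and put $t_j=2^{-j(p-1)}$. Since $\omega$ is monotone, $\limsup_j2^{j/2}\omega(t_j)=\infty$. We can therefore choose $j_1<j_2<\cdots$ with $t_{j_1}<\min(1,\mu(E)-1)$, and measures $\lambda_l\le\mu$, such that
\begin{equation*}
\lambda_l(E)\le t_{j_l},\qquad 2^{j_l/2}\rho(\lambda_l)\ge2^l,\qquad l\ge1.
\end{equation*}
We construct $(L,Z)$ using disjoint events $\Omega_l$ with
\begin{equation*}
L=2^{j_l}\text{ on }\Omega_l,\qquad\bP(\Omega_l,\,Z\in\cdot)=2^{-l-j_l}\lambda_l .
\end{equation*}
These events have total probability $\alpha\le t_{j_1}<1$. They contribute $\mu'=\sum_l2^{-l}\lambda_l\le\mu$ to the intensity of $Y=L\delta_Z$, and $\mu'(E)\le t_{j_1}$. On the remaining event, give $Z$ the law proportional to $\mu-\mu'$, and let $L$ be independent of $Z$ and bounded, with mean $(\mu-\mu')(E)/(1-\alpha)\ge1$. Then $Y$ has intensity $\mu$.

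For all large $j$, since $\kappa\le1$,
\begin{equation*}
\bigl(2^{jp}\bP(L\ge2^j)\bigr)^\kappa\le\sum_{l:\,j_l\ge j}2^{-l\kappa}\,2^{(j-j_l)p\kappa}.
\end{equation*}
This is summable in $j$, so \eqref{Mp} holds. However, by (F1) and Lemma \ref{lem:poisson},
\begin{equation*}
3\sup_nr_n(Y)\ge2^{j_l}\rho(2^{-l-j_l}\lambda_l)=2^{(j_l-l)/2}\rho(\lambda_l)\ge2^{l/2}
\end{equation*}
for every $l$. By (F3) this contradicts (i).
\end{proof}

\section{Proofs of other results}\label{sec:other}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Every compact convex subset of $E$ is a decreasing intersection of polygons in $E$ with rational vertices, so \ref{H2} holds. We use three results from \citet[Corollary 2.7.9 and Theorems 2.5.6 and 2.14.2]{VW}. The bracketing entropy of $\cF$ in $L^2(\bar\mu)$ at radius $\epsilon$ is at most $C/\epsilon$. A class with a finite bracketing entropy integral is Donsker. If a class has an envelope of $L^2$ norm $\sigma$, the expected supremum of its empirical process is at most a constant times $\int_0^\sigma(1+\log N_{[\,]}(\epsilon))^{1/2}d\epsilon$. In particular, $\cF$ is $\bar\mu$-Donsker.

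Let $\nu=g\mu$ with $0\le g\le1$ and $\nu(E)\le t\le1$. Let $Z'$ have law $\bar\mu$, let $U$ be independent and uniform on $(0,1]$, and put $V=\bI_{\{U\le g(Z')\}}\delta_{Z'}$. Its intensity is $\nu/c$. The functions $(x,u)\mapsto\bI_{\{u\le g(x)\}}f(x)$ obey the same bracketing bound and have an envelope of norm at most $\sqrt t$. Their means are at most $t$. Desymmetrization gives
\begin{equation*}
r_n(V)\le2\,\bE\Bigl\|\frac1{\sqrt n}\sum_{i\le n}(V_i-\bE[V])\Bigr\|+t\le C'\int_0^{\sqrt t}\sqrt{1+C/\epsilon}\,d\epsilon+t\le C''t^{1/4}.
\end{equation*}
By Lemma \ref{lem:poisson}, $\omega(t)=O(t^{1/4})$.

For the lower bound, inscribe a closed regular $m$-gon $C_0$ in a fixed closed disc contained in $E$. The rest of the disc consists of $m$ caps $C_1,\dots,C_m$, each with area of order $m^{-3}$. The union of $C_0$ with any family of caps is compact and convex. Let $V$ be $\delta_{Z'}$ restricted to the caps. Its intensity $\nu\le\mu$ has mass of order $m^{-2}$. Lemmas \ref{lem:poisson} and \ref{lem:cells} show that $\rho(\nu)$ is at least a constant times $m\cdot m^{-3/2}=m^{-1/2}$. Hence $\omega(t)\asymp t^{1/4}$.

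Condition (ii) of Theorem \ref{thm:moment} therefore holds exactly when $p\ge3$, and the remaining assertions follow.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The necessity of $\Lambda<\infty$ refers to all processes with a given law of $(L,Z)$, and a particular process may need less. For a mixed binomial process, $n\mu_n$ is a sum of a random number of independent points, and $\bE[L^2]<\infty$ is enough. The multiple points in our counterexamples are inessential: attaching independent uniform marks, which the functions ignore, makes the processes simple.

The CLT of \citet[Corollary 2]{FV} for VC-subgraph classes is not affected by Theorem \ref{thm:converse}. Their entropy bound also applies to the measure $n^{-1}\sum_{i\le n}L_iY_i$, whose $L^2$ distance dominates $d_n$, so (F4) gives the conclusion.

Two questions are left open. We have not determined the exact replacement for $\Lambda<\infty$ when the intensity is atomic. For planar convex sets, \eqref{Mp} with $p=3$ is sufficient, but we do not know whether $\bE[L^3]<\infty$ is.

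\end{document}
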